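\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setC}{\mathbb{C}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rml}{\hat\rho_{\mathrm{ML}}}
\newcommand{\rls}{\hat\rho_{\mathrm{LS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title{Maximum likelihood can need almost quadratically more samples than least squares in homodyne tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
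\maketitle

\begin{abstract}
\noindent
Maximum likelihood and least squares over the set of density matrices are two standard reconstruction methods in homodyne tomography, and in small simulations they give very similar results. We prove that in high dimension they can give opposite results, and that maximum likelihood is then the one that fails. We consider ideal, unbinned homodyne detection with uniformly random phases on the first \(N\) Fock states. The true state is a squeezed vacuum with a specially constructed admixture whose weight tends to zero as \(N\to\infty\). For every sample size between \(N\) and \(N^{2}\), up to powers of \(\ln N\), the trace distance from the true state tends to zero for least squares and to its largest possible value for maximum likelihood. The failure concerns the global maximizer and all sufficiently accurate approximations of it, so it is not caused by the iteration used to compute them. In contrast, least squares is consistent in the Frobenius norm, uniformly over all states, from about \(N^{3/2}\) samples on.
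\end{abstract}

\section{Introduction}\label{sec:introduction}
Homodyne tomography recovers the state of a mode of light from measurements of its quadratures \cite{Vogel,Smithey}. The usual way to process the data is to maximize the likelihood over all density matrices with a photon number cutoff \cite{Hradil,Banaszek,Lvovsky,Rehacek}. Oberender \cite{Oberender} showed that the iteration used for this has spurious fixed points and gave a test that tells them apart from the maximizer. He also compared the maximizer with the least squares fit over the same set, which was advocated in \cite{Strandberg}. In dimension ten the two were almost equally accurate. This led him to the hypothesis that maximum likelihood owes its success mostly to the constraint and not to its better noise model.

We study this comparison when the cutoff grows. It turns out that the constraint alone gives a good estimator, while the correct noise model can destroy it. On the same data, least squares can be accurate and the maximum likelihood state almost orthogonal to the truth.

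Weaker defects of maximum likelihood are known. Both methods can underestimate fidelities \cite{Schwemmer} and are inadmissible \cite{Ferrie}, and the constraint changes the distribution of the likelihood ratio \cite{Scholten}. The closest observation is due to Silva, Glancy and Vasconcelos \cite{Silva}, who found in simulations of homodyne tomography that maximum likelihood underestimates the purity of nearly pure states. On the positive side, maximum likelihood with a slowly growing cutoff is consistent \cite{Artiles}, and it compares well with other estimators in simulations \cite{Acharya}. For linear inversion of homodyne data, a sufficient sample size of order \(N^{13/3}\ln N\) is given in \cite{Gandhari}. In statistics it is known that maximum likelihood over a large model can be suboptimal \cite{BirgeMassart,Chatterjee}, and we take from there the idea of comparing how much noise different parts of the model can fit. We know of no earlier proof of a polynomial gap between the sample sizes that the two methods need in homodyne tomography.

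\subsection{Setting and notation}
Let \(\calD_{1}\) be the set of density matrices of size \(N\times N\) and let \(h_{m}\) be the normalized Hermite functions. A measurement outcome is a pair \(z=(\theta,x)\) of a phase and a quadrature value. We write \(\mathrm{d}\theta\) for the uniform \emph{probability} measure on \([0,2\pi)\) and \(\mathrm{d}z=\mathrm{d}\theta\dd x\). The forward operator and its adjoint are
\begin{align*}
 (TA)(z)=v_{z}^{*}Av_{z},\qquad T^{*}f=\int f(z)\,v_{z}v_{z}^{*}\dd z,\qquad\text{where } v_{z}=\big(e^{im\theta}h_{m}(x)\big)_{m=0}^{N-1}.
\end{align*}
For \(a\in\setC^{N}\) we put \(a(z)=v_{z}^{*}a\). The density of the maximally mixed state is \(w(z)=|v_{z}|^{2}/N\). For every \(\theta\) we have \(\int v_{z}v_{z}^{*}\dd x=I\), and therefore
\begin{align}\label{eq:adjoint}
 \|T^{*}f\|\leq\int\sup_{x}|f(\theta,x)|\dd\theta .
\end{align}
The operator, Frobenius and trace norms are \(\|\cdot\|\), \(\|\cdot\|_{F}\) and \(\|\cdot\|_{1}\), and \(\langle A,B\rangle=\tr(A^{*}B)\).

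Throughout, \(N\) is larger than an absolute constant and \(\ell=\ln N\). The letters \(c\) and \(C\) denote positive absolute constants that may change from line to line, and \(a\lesssim b\) means \(a\leq Cb\). A quantity is \emph{negligible} if it is \(O(N^{-j})\) for every \(j\).

We use the matrix Bernstein inequality \cite{Tropp} in its integrated form. If \(\xi_{1},\dots,\xi_{n}\) are i.i.d.\ hermitian \(N\times N\) matrices with \(\|\xi_{i}\|\leq B\) and \(\|\E\xi_{i}^{2}\|\leq V\), then for every \(S\subseteq\{1,\dots,n\}\)
\begin{align}\label{eq:bernstein}
 \Big(\E\Big\|\frac1n\sum_{i\in S}(\xi_{i}-\E\xi_{i})\Big\|^{2}\Big)^{1/2}\lesssim\sqrt{\frac{V\ell}{n}}+\frac{B\ell}{n}.
\end{align}

\subsection{The two estimators}
The data \(z_{1},\dots,z_{n}\) are independent with density \(p=T\rho\), where \(\rho\in\calD_{1}\). Thus the detector is ideal, the phases are uniform, the outcomes are not binned, and the model contains the true state. The normalized log-likelihood is
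\begin{align*}
 \calL(\sigma)=\frac1n\sum_{i=1}^{n}\ln (T\sigma)(z_{i}).
\end{align*}
By \(\rml\) we denote any estimator with values in \(\calD_{1}\) that satisfies
\begin{align}\label{eq:ml}
 \calL(\rml)\geq\max_{\sigma\in\calD_{1}}\calL(\sigma)-N^{-1/2}.
\end{align}
This includes every exact maximizer. The least squares estimator is
\begin{align*}
 \rls=\argmin_{\sigma\in\calD_{1}}\ \frac12\int(T\sigma)^{2}\dd z-\frac1n\sum_{i=1}^{n}(T\sigma)(z_{i}).
\end{align*}
This is the unbinned form of the \(L^{2}\) functional in \cite{Oberender}, without the term that does not depend on \(\sigma\).

Let \(\varphi\in\setC^{N}\) be the normalized projection onto the first \(N\) Fock states of the squeezed vacuum
\begin{align}\label{eq:squeezed}
 (\pi\kappa)^{-1/4}e^{-x^{2}/(2\kappa)},\qquad \kappa=\ell^{2}/N .
\end{align}
Its mean photon number is about \(N/(4\ell^{2})\), so the cutoff exceeds it only by a logarithmic factor.

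\begin{theorem}\label{the:main}
Let \(\ell^{4}\leq L\leq N^{1/227}\). There is a state \(\rho\in\calD_{1}\) with \(\varphi^{*}\rho\varphi\geq1-C/L\) such that for every sample size \(n\) with
\begin{align}\label{eq:range}
 L^{220}N\leq n\leq N^{2}/L^{7}
\end{align}
we have
\begin{align*}
 \E\,\varphi^{*}\rml\,\varphi\leq\frac{C\ell}{L}\qquad\text{and}\qquad \E\,\varphi^{*}\rls\,\varphi\geq1-\frac{C}{L}.
\end{align*}
In particular, as \(N\to\infty\) and uniformly in the range \eqref{eq:range},
\begin{align*}
 \tfrac12\E\|\rml-\rho\|_{1}\to1\qquad\text{and}\qquad\tfrac12\E\|\rls-\rho\|_{1}\to0 .
\end{align*}
\end{theorem}

With \(L=\ell^{4}\) the range extends from \(N\) to \(N^{2}\) up to logarithmic factors. We have not optimized the exponents, and the theorem says nothing about small cutoffs. The gap also shows in the worst case over all states, see Corollary \ref{cor:worst}.

The idea of the proof is the following. Averaging \(\varphi\) over phase shifts of size \(N^{-1/2}\) spreads it over about \(\sqrt N\) dimensions. This is visible mainly at phases close to the squeezed quadrature, so it costs only about \(N^{-1/2}\) in \(\calL\). The spread state can, however, fit sampling noise through its coherences with the admixture, which gains about \(\sqrt{N/n}\). For \(n\ll N^{2}\) the gain is larger than the cost. We determine the gain including its leading constant and show that any weight left on \(\varphi\) lowers this constant.

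\section{The homodyne operator and least squares}\label{sec:operator}
We first collect estimates for \(T\). The classical bounds for the Christoffel function of the Hermite weight \cite{LevinLubinsky} state that
\begin{align}\label{eq:christoffel}
 c\sqrt{(2N-x^{2})_{+}}\leq|v_{z}|^{2}\leq C\sqrt N .
\end{align}
In particular \(w\lesssim N^{-1/2}\) everywhere and \(w\gtrsim N^{-1/2}\) for \(|x|\leq\sqrt N\). Part (c) of the next lemma is a truncated form of an endpoint Strichartz estimate for density matrices, compare \cite{FLLS}.

\begin{lemma}\label{lem:hermite}
\begin{itemize}
\item[(a)] For integers \(2\leq j\leq\sqrt N\) we have \(\|T^{*}\one_{\{x^{2}>2N(1-1/j)\}}\|\lesssim j^{-1/2}\). Moreover \(\int_{x^{2}>2N}w\dd z\lesssim N^{-3/4}\).
\item[(b)] There is a periodic function \(k\) with \(|v_{z}^{*}v_{z'}|^{2}\leq k(\theta'-\theta)\) and \(\int k\dd\theta\lesssim\ell^{3}\).
\item[(c)] Every matrix \(A\) satisfies \(\int\sup_{x}|TA(\theta,x)|^{2}\dd\theta\lesssim\ell^{3}\|A\|_{F}^{2}\).
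\end{itemize}
\end{lemma}
\begin{proof}
(a) Writing \(x\) in terms of ladder operators gives
\begin{align}\label{eq:moments}
 \int x^{2j}h_{m}^{2}\dd x\leq2^{-j}\binom{2j}{j}(m+j)^{j}\leq\frac{(2(m+j))^{j}}{\sqrt j}.
\end{align}
The matrix \(T^{*}f\) is diagonal if \(f\) does not depend on \(\theta\), so Markov's inequality gives the first claim. For the second we take \(j=\lfloor\sqrt N\rfloor\) and use \(N^{-1}\sum_{m<N}((m+j)/N)^{j}\lesssim1/j\).

(b) Let \(\zeta=e^{-1/N}\). By Mehler's formula,
\begin{align*}
 \Big|\sum_{m\geq0}\zeta^{m}e^{im\alpha}h_{m}(x)h_{m}(x')\Big|\leq\big(\pi|1-\zeta^{2}e^{2i\alpha}|\big)^{-1/2},
\end{align*}
and the right side has \(L^{2}\) norm \(O(\sqrt\ell)\) in \(\alpha\). The sum \(\sum_{m<N}e^{im\alpha}h_{m}(x)h_{m}(x')\) is the convolution of this series with \(\sum_{m<N}\zeta^{-m}e^{im\alpha}\). The latter is \(O(\min\{N,1/|\alpha|\})\) on \([-\pi,\pi]\) and has \(L^{1}\) norm \(O(\ell)\). Young's inequality gives the claim.

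(c) Fix a measurable function \(x(\theta)\) and consider the map \(A\mapsto TA(\theta,x(\theta))\) into \(L^{2}(\mathrm{d}\theta)\). Its product with its adjoint has the kernel \(|v_{z}^{*}v_{z'}|^{2}\leq k(\theta'-\theta)\), and so has norm \(O(\ell^{3})\). Now choose \(x(\theta)\) to attain the supremum.
\end{proof}

The next lemma is a quantitative version of filtered back projection. For a hermitian matrix \(\Delta\) we put \(d_{\Delta}(\theta)=\int|T\Delta(\theta,x)|\dd x\).

\begin{lemma}\label{lem:inversion}
For hermitian \(\Delta\) and arbitrary \(A\),
\begin{align}
 |\tr(\Delta A)|&\lesssim\sqrt N\int d_{\Delta}(\theta)\sup_{x}|TA(\theta,x)|\dd\theta+2^{-N}\|\Delta\|_{1}\|A\|_{1},\label{eq:inv1}\\
 \|\Delta\|_{F}^{2}&\lesssim\sqrt N\int(T\Delta)^{2}\dd z.\label{eq:inv2}
\end{align}
\end{lemma}
\begin{proof}
Let \(\chi_{A}(\theta,t)=\int e^{itx}TA(\theta,x)\dd x\). This is the characteristic function of \(A\) in polar coordinates, and the Plancherel formula for the Weyl transform \cite{Folland} reads
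\begin{align*}
 \tr(\Delta A)=\frac12\int\!\!\int_{\setR}|t|\,\overline{\chi_{\Delta}(\theta,t)}\,\chi_{A}(\theta,t)\dd t\dd\theta .
\end{align*}
By \eqref{eq:moments} with \(j=N\), a unit vector in the span of \(h_{0},\dots,h_{N-1}\) has mass at most \(N(16N/t^{2})^{N}\) outside \([-|t|/2,|t|/2]\). The span is invariant under the Fourier transform, which turns multiplication by \(e^{itx}\) into a shift by \(t\). Hence
\begin{align*}
 |\chi_{A}(\theta,t)|\leq2\sqrt N(16N/t^{2})^{N/2}\|A\|_{1},
\end{align*}
and the region \(|t|>8\sqrt N\) contributes \(O(2^{-N}\|\Delta\|_{1}\|A\|_{1})\). For \(A=\Delta\) this term can be absorbed, and Plancherel's theorem in \(x\) gives \eqref{eq:inv2}.

For \eqref{eq:inv1} we replace \(|t|\) by \(|t|\eta(t/\sqrt N)\), where \(\eta\) is a fixed smooth cutoff equal to one on \([-8,8]\). This multiplier is the Fourier transform of a function with \(L^{1}\) norm \(O(\sqrt N)\), which proves the claim.
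\end{proof}

This is enough to analyze least squares. The use of matrix concentration follows \cite{GKKT}.

\begin{theorem}\label{the:ls}
For \(\rho\in\calD_{1}\) let \(S(\rho)=\int\sup_{x}T\rho(\theta,x)\dd\theta\). Then \(S(\rho)\lesssim\ell^{3/2}\), and for all \(n\)
\begin{align*}
 \E\|\rls-\rho\|_{F}^{2}\lesssim\sqrt{\frac{N^{3/2}S(\rho)\,\ell}{n}}+\frac{N\ell}{n}.
\end{align*}
\end{theorem}
\begin{proof}
The bound on \(S(\rho)\) follows from Lemma \ref{lem:hermite}(c). Let \(\Delta=\rls-\rho\) and \(\Xi=\frac1n\sum_{i}v_{z_{i}}v_{z_{i}}^{*}-T^{*}p\). The first order optimality condition, tested with \(\rho\), gives
\begin{align*}
 \int(T\Delta)^{2}\dd z\leq\tr(\Xi\Delta)\leq2\|\Xi\|.
\end{align*}
By \eqref{eq:christoffel} and \eqref{eq:adjoint}, we can apply \eqref{eq:bernstein} to \(\Xi\) with \(B\lesssim\sqrt N\) and \(V\lesssim\sqrt N S(\rho)\). The claim now follows from \eqref{eq:inv2}.
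\end{proof}

\section{Construction of the example}\label{sec:example}
Let \(p_{\varphi}=T(\varphi\varphi^{*})\). Let \(\tau\) be the average of \(U_{\alpha}\varphi\varphi^{*}U_{\alpha}^{*}\) over \(\alpha\in[0,N^{-1/2}]\), where \(U_{\alpha}=\operatorname{diag}(e^{im\alpha})\) is the phase shift. The state \(\tau\) is highly mixed but has almost the same outcome distribution as \(\varphi\).

\begin{lemma}\label{lem:squeezed}
\begin{itemize}
\item[(a)] \(\sup_{x}p_{\varphi}(\theta,x)\lesssim\min\{\sqrt N,\ \ell/(\sqrt N|\sin\theta|)\}\).
\item[(b)] If \(N^{-1/2}\leq\delta\leq1\) and \(|\sin\theta|\leq\delta\), then \(\int_{|x|>\delta\sqrt N}p_{\varphi}(\theta,x)\dd x\) is negligible.
\item[(c)] \(\int|T\tau-p_{\varphi}|\dd z\lesssim\ell/\sqrt N\) and \(\tr\tau^{2}\lesssim\ell^{3}/\sqrt N\).
\end{itemize}
\end{lemma}
\begin{proof}
The \(m\)-th Fock coefficient of \eqref{eq:squeezed} has modulus at most \(((1-\kappa)/(1+\kappa))^{m/2}\leq e^{-\kappa m}\). Since \(\kappa N=\ell^{2}\) and \(|h_{m}|\leq1\), the truncation changes the wave function negligibly at every phase, both uniformly and in \(L^{2}\). We may therefore compute with \eqref{eq:squeezed}.

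Its quadrature distribution is a centered Gaussian with variance \(V_{\theta}=(\kappa\cos^{2}\theta+\kappa^{-1}\sin^{2}\theta)/2\). This gives (a). It also gives (b), because there \(V_{\theta}\leq\delta^{2}N/\ell^{2}\).

The \(\theta\)-derivative of this Gaussian has \(L^{1}(\mathrm{d}x)\) norm \(O(|\partial_{\theta}\ln V_{\theta}|)\), and \(\ln V_{\theta}\) has total variation \(O(\ell)\). Since \(U_{\alpha}\) shifts \(\theta\) by \(\alpha\), the first part of (c) follows. The squared overlap of \eqref{eq:squeezed} with its shift by \(\alpha\) is \((1+\frac14(\kappa^{-1}-\kappa)^{2}\sin^{2}\alpha)^{-1/2}\). For \(|\alpha|\leq1\) this is \(O(\min\{1,\kappa/|\alpha|\})\), and averaging gives \(\tr\tau^{2}\lesssim\kappa\ell\sqrt N\).
\end{proof}

From now on \(L\) is as in Theorem \ref{the:main}. We define a reference density and a set of outcomes by
\begin{align*}
 q=p_{\varphi}+w/L,\qquad\Omega=\{z:|x|\leq\sqrt N,\ T\tau(z)\leq2q(z)\}.
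\end{align*}
With \(\delta=L^{-45}\) we further put
\begin{align*}
 W=T^{*}\Big(\frac wq\Big),\qquad\Sigma=T^{*}\Big(\one_{\Omega}\frac{T\tau}{q}\Big),\qquad M=\frac{T^{*}\one_{\{|\sin\theta|\leq\delta,\ |x|\leq\delta\sqrt N\}}}{\int\one_{\{|\sin\theta|\leq\delta\}}\dd\theta},\qquad\gamma=\varphi^{*}W\varphi .
\end{align*}
The matrix \(W\) will describe the variance of the noise and \(\Sigma\) the shape of a part of the admixture. The matrix \(M\) localizes to a thin strip around \(\varphi\) in phase space.

\begin{lemma}\label{lem:matrices}
There is a number \(\omega\) with \(c/\ell\leq\omega\leq1\) such that \(\omega I\leq W\leq LI\). Moreover
\begin{align*}
 \gamma\leq1,\qquad0\leq\Sigma\leq2I,\qquad\frac{\tr\Sigma}{N}=\gamma+O(1/L),\qquad0\leq M\leq I,\qquad\tr M\lesssim\delta N,
\end{align*}
and \(\varphi^{*}(I-M)\varphi\) is negligible.
\end{lemma}
\begin{proof}
The bounds \(W\leq LI\), \(\Sigma\leq2I\), \(M\leq I\) and \(\gamma=\int wp_{\varphi}/q\dd z\leq1\) follow from the definitions. The other claims on \(M\) follow from \eqref{eq:christoffel} and Lemma \ref{lem:squeezed}(b).

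Let \(E=\{|x|>\sqrt N,\ p_{\varphi}>w\}\). Then \(\tr T^{*}\one_{E}=N\int_{E}w\dd z\) is negligible by Lemma \ref{lem:squeezed}(b). If \(|\sin\theta|\geq1/2\) and \(z\notin E\), then \(p_{\varphi}\lesssim\ell w\) by Lemma \ref{lem:squeezed}(a) and \eqref{eq:christoffel}. Hence \(W\geq\frac{c}{\ell}(\frac23I-T^{*}\one_{E})\), which gives the lower bound.

Where \(T\tau>2q\) we have \(p_{\varphi}\leq|T\tau-p_{\varphi}|\). So Lemma \ref{lem:squeezed}(b) and (c) give \(\int|\one_{\Omega}T\tau-p_{\varphi}|\dd z\lesssim\ell/\sqrt N\). Since \(\tr\Sigma/N=\int_{\Omega}wT\tau/q\dd z\) and \(w/q\leq L\), this number differs from \(\gamma\) by \(O(L\ell/\sqrt N)\).
\end{proof}

The other part of the admixture has low rank, but its outcome distribution is close to that of the maximally mixed state.

\begin{lemma}\label{lem:background}
Let \(r=\lceil L^{3}\rceil\). There are orthonormal vectors \(g_{1},\dots,g_{r}\) such that \(P=\sum_{i}g_{i}g_{i}^{*}\) satisfies \(|P\varphi|^{2}\lesssim r\ell/N\) and such that, for all \(z\), all \(i\) and all \(A\in\{I,I-M,W\}\),
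\begin{align*}
 |TP(z)/r-w(z)|\leq w(z)/L,\qquad|(Ag_{i})(z)|^{2}\lesssim\ell\|A\|^{2}w(z).
\end{align*}
\end{lemma}
\begin{proof}
The functions \(h_{m}\) and \(h_{m}/|v_{z}|\) are bounded by one and have \(O(N)\) intervals of monotonicity in \(x\). So the sets \(\{v_{z}\}\) and \(\{v_{z}/|v_{z}|\}\) have \(N^{-2}\)-nets with \(N^{O(1)}\) elements.

Take for the \(g_{i}\) the first columns of a Haar distributed unitary matrix. For a fixed unit vector \(a\), the event \(|a^{*}g_{i}|^{2}>t/N\) has probability at most \(e^{-t/2}\). The event \(\big|N|Pa|^{2}/r-1\big|>1/(2L)\) has probability at most \(2e^{-cr/L^{2}}\leq2e^{-c\ell^{4}}\), by the standard concentration of random projections \cite[Section 5.3]{Vershynin}. We apply these bounds with \(t=C\ell\) to \(\varphi\), to the net for \(\{v_{z}/|v_{z}|\}\), and to its normalized images under \(A\). A union bound finishes the proof.
\end{proof}

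We fix such vectors and put \(Q=I-P\). The state in Theorem \ref{the:main} is
\begin{align}\label{eq:state}
 \rho=\frac1\lambda\Big(\varphi\varphi^{*}+\frac{1}{L}\,\frac{P}{r}+\frac{1}{L^{4}}\,\frac{\Sigma}{N}\Big),
\end{align}
where \(\lambda\in[1,1+C/L]\) normalizes the trace. It does not depend on \(n\), and \(\varphi^{*}\rho\varphi\geq1-C/L\). By the last two lemmas its density satisfies
\begin{align}\label{eq:pq}
 p=(1+O(1/L))\,q\quad\text{everywhere, and so}\quad w\lesssim Lp .
\end{align}

\section{The maximum likelihood estimator in the example}\label{sec:ml}
We now assume \eqref{eq:range} and write
\begin{align*}
 s=\sqrt{N/n},\qquad t=\frac{1}{L^{2}s},\qquad\text{so that}\quad L^{7/2}N^{-1/2}\leq s\leq L^{-110}.
\end{align*}
We study the gain \(\Lambda(\sigma)=\calL(\sigma)-\calL(\rho)\). Its linear part is given by the centered matrix
\begin{align*}
 G=\frac1n\sum_{i=1}^{n}\frac{v_{z_{i}}v_{z_{i}}^{*}}{p(z_{i})}-I .
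\end{align*}
By \eqref{eq:pq} we can use \eqref{eq:bernstein} with \(B,V\lesssim LN\), which gives
\begin{align}\label{eq:G}
 (\E\|G\|^{2})^{1/2}\lesssim Ls .
\end{align}
The same bound holds for the centered sum if we keep only some of the indices, restrict the outcomes to a fixed set, or multiply the summands by independent random signs. The nonlinear part of the logarithm will be measured by \(\psi(u)=\min\{u^{2},|u|\}\).

\subsection{A mixed state with large likelihood}

\begin{lemma}\label{lem:lower}
We have \(\displaystyle\E\max_{\sigma\in\calD_{1}}\Lambda(\sigma)\geq\frac{s}{L^{2}}\Big(2\gamma-\frac CL\Big)\).
\end{lemma}
\begin{proof}
Let \(\xi(z)=\one_{\Omega}(z)v_{z}v_{z}^{*}/\sqrt{p(z)q(z)}\). Its mean \(\bar\xi=T^{*}(\one_{\Omega}\sqrt{p/q})\) has norm at most \(2\). Put \(\tilde G=\frac1n\sum_{i}(\xi(z_{i})-\bar\xi)\) and
\begin{align*}
 \sigma=\frac1\lambda\Big((I+t\tilde G)\,\tau\,(I+t\tilde G)+\frac1L\,\frac Pr\Big),\qquad u=\frac{T(\sigma-\rho)}{p}.
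\end{align*}
The weight in \(\xi\) is chosen such that the quadratic term replaces the last term in \eqref{eq:state}. Indeed,
\begin{align}\label{eq:match}
 t^{2}\,\E\,\tilde G\tau\tilde G=\frac{\Sigma-\bar\xi\tau\bar\xi}{L^{4}N}.
\end{align}
Since \(T\sigma\gtrsim w/L\) and \(p\leq Nw\), we have \(1+u\gtrsim1/(LN)\) and therefore \(\ln(1+u)\geq u-C\ell\psi(u)\). Together with \(\ln\tr\sigma\leq\tr(\sigma-\rho)\) this gives
\begin{align}\label{eq:expansion}
 \E\Lambda(\sigma/\tr\sigma)\geq\E\tr(G(\sigma-\rho))-C\ell\,\E\psi(u(z_{1})).
\end{align}

\emph{The linear term.} The deterministic parts of \(\sigma-\rho\) do not contribute, because \(\E G=0\). In the other parts only products of summands with the same index contribute. By \eqref{eq:pq} and Lemma \ref{lem:matrices},
\begin{align*}
 \E\tr(G\tilde G\tau)&=\frac1n\Big(N\int_{\Omega}\frac{w\,T\tau}{\sqrt{pq}}\dd z-\tr(\bar\xi\tau)\Big)=s^{2}\big(\gamma+O(1/L)\big),\\
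 |\E\tr(G\tilde G\tau\tilde G)|&\lesssim\frac{LN\tr\Sigma}{n^{2}}\lesssim Ls^{4}.
\end{align*}
Hence the linear term in \eqref{eq:expansion} equals \(sL^{-2}(2\gamma+O(1/L))\). It remains to show that
\begin{align}\label{eq:psi}
 \E\psi(u(z_{1}))\lesssim\ell/\sqrt N+s^{2},
\end{align}
because \(\ell\) times the right side is \(O(s/L^{3})\).

\emph{The nonlinear term.} We separate the first sample from the others and put
\begin{align*}
 y(z)=\frac1n\sum_{i\geq2}\tau^{1/2}(\xi(z_{i})-\bar\xi)v_{z},\qquad e(z)=\frac1n\tau^{1/2}(\xi(z)-\bar\xi)v_{z}.
\end{align*}
At \(z=z_{1}\) we have \(\lambda pu=f_{1}+f_{2}+f_{3}+f_{4}\), where
\begin{align*}
 f_{1}&=T\tau-p_{\varphi}+t^{2}\E|y|^{2}-\frac{T\Sigma}{L^{4}N},&f_{2}&=2t\re\big(v_{z}^{*}\tau^{1/2}y\big),\\
 f_{3}&=t^{2}\big(|y|^{2}-\E|y|^{2}\big),&f_{4}&=2t\re\big((\tau^{1/2}v_{z}+ty)^{*}e\big)+t^{2}|e|^{2}.
\end{align*}
Here and below the expectation is over \(z_{2},\dots,z_{n}\) for fixed \(z\). Since \(z_{1}\) is independent of these and has density \(p\),
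\begin{align*}
 \E\psi(u(z_{1}))\lesssim\sum_{j=1}^{4}\int\min\Big\{\frac{\E f_{j}^{2}}{p},\ \E|f_{j}|\Big\}\dd z .
\end{align*}

By \eqref{eq:match} we have
\begin{align*}
 t^{2}\E|y|^{2}=\Big(1-\frac1n\Big)\frac{T(\Sigma-\bar\xi\tau\bar\xi)}{L^{4}N}\leq w.
\end{align*}
With Lemma \ref{lem:squeezed}(c) this gives \(\int|f_{1}|\dd z\lesssim\ell/\sqrt N\).

For \(f_{4}\) we use \(T\tau\leq2q\) on \(\Omega\) to get \(|e|^{2}\lesssim(N^{2}w^{2}/p+Nw)/n^{2}\lesssim L^{2}s^{4}p\). So \(t^{2}|e|^{2}\lesssim s^{2}p\) and
\begin{align*}
 \int\frac{\E f_{4}^{2}}{p}\dd z\lesssim s^{2}\int(T\tau+w+s^{2}p)\dd z\lesssim s^{2}.
\end{align*}

For \(f_{2}\) we have \(\E|f_{2}|\leq2\sqrt{w\,T\tau}\), whose integral over \(|x|>\sqrt N\) is negligible by Lemma \ref{lem:squeezed}(b). For \(|x|\leq\sqrt N\) both \(1/p\) and \(1/q\) are \(O(L\sqrt N)\). Also \(\int\!\!\int|v_{z}^{*}\tau v_{z'}|^{2}\dd x\dd x'=\tr\tau^{2}\) for all pairs of phases. So Lemmas \ref{lem:hermite}(b) and \ref{lem:squeezed}(c) give
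\begin{align*}
 \int_{|x|\leq\sqrt N}\frac{\E f_{2}^{2}}{p}\dd z\leq\frac{4t^{2}}{n}\int_{|x|\leq\sqrt N}\int_{\Omega}\frac{|v_{z}^{*}\tau v_{z'}|^{2}\,|v_{z}^{*}v_{z'}|^{2}}{p(z)q(z')}\dd z'\dd z\lesssim\frac{\ell^{3}\tr\tau^{2}}{L^{2}}\lesssim\frac{1}{\sqrt N}.
\end{align*}

For \(f_{3}\) we have \(\E|f_{3}|\leq2w\), so the region \(x^{2}>2N\) contributes \(O(N^{-3/4})\) by Lemma \ref{lem:hermite}(a). Now fix \(z\) and let \(\eta=\tau^{1/2}(\xi(z_{2})-\bar\xi)v_{z}\) and \(\Gamma=\E\eta\eta^{*}\). Expanding the square shows that the variance of \(|y|^{2}\) is \(O(n^{-2}\tr\Gamma^{2}+n^{-3}\E|\eta|^{4})\). By \eqref{eq:adjoint} and Lemma \ref{lem:hermite}(b),
\begin{align*}
 \Gamma&\leq\tau^{1/2}\Big(\int_{\Omega}\frac{|v_{z}^{*}v_{z'}|^{2}}{q(z')}\,v_{z'}v_{z'}^{*}\dd z'\Big)\tau^{1/2}\leq CL\sqrt N\ell^{3}\,\tau,\\
 \E|\eta|^{4}&\lesssim L\sqrt N\int|v_{z}^{*}v_{z'}|^{4}\dd z'\lesssim L\sqrt N\ell^{3}|v_{z}|^{2}\lesssim L\ell^{3}N .
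\end{align*}
Thus \(\tr\Gamma^{2}\lesssim L^{2}\ell^{9}\sqrt N\). Since \(t^{2}/n=1/(L^{4}N)\), we get \(\E f_{3}^{2}\lesssim L^{-6}\ell^{9}N^{-3/2}\). By \eqref{eq:christoffel} and \eqref{eq:pq} we have \(\int_{x^{2}\leq2N}p^{-1}\dd z\lesssim LN\). So the region \(x^{2}\leq2N\) contributes \(O(N^{-1/2})\), and \eqref{eq:psi} is proved.
\end{proof}

\subsection{The cost of staying close to the true state}
Let \(\hat\rho=\rml\), \(\Delta=\hat\rho-\rho\) and \(D=\int|T\Delta|\dd z\). We first show that \(\hat\rho\) reproduces the outcome distribution and two particular expectation values.

\begin{lemma}\label{lem:apriori}
We have \(\E D\lesssim L^{-54}\). For \(A\in\{I-M,W\}\) we have \(|\tr(QAQ\Delta)|\lesssim L^{45}(D+2^{-N})\).
\end{lemma}
\begin{proof}
For \(\sigma\in\calD_{1}\) let \(u_{\sigma}=T(\sigma-\rho)/p\). Its sample mean is \(\tr(G\sigma)\). From \(\ln(1+u)\leq u-c\psi(u)\) and \(\Lambda(\hat\rho)\geq-N^{-1/2}\geq-s\) we get
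\begin{align*}
 \frac1n\sum_{i}\psi(u_{\hat\rho}(z_{i}))\lesssim\|G\|+s .
\end{align*}
Since \(|u|\leq\psi(u)+\sqrt{\psi(u)}\), the sample mean of \(|u_{\hat\rho}|\) has expectation \(O(\sqrt{Ls})\). With independent random signs \(\varepsilon_{i}\), symmetrization and the contraction principle \cite{LedouxTalagrand} give
\begin{align*}
 \E\sup_{\sigma\in\calD_{1}}\Big(\int|u_{\sigma}|\,p\dd z-\frac1n\sum_{i}|u_{\sigma}(z_{i})|\Big)\lesssim\E\Big\|\frac1n\sum_{i}\varepsilon_{i}\frac{v_{z_{i}}v_{z_{i}}^{*}}{p(z_{i})}\Big\|\lesssim Ls .
\end{align*}
Hence \(\E D\lesssim\sqrt{Ls}\leq L^{-54}\).

Both matrices \(A\) have the form \(T^{*}f\) with \(\sup|f|\lesssim L^{45}\), so \(|\tr(A\Delta)|\lesssim L^{45}D\). The difference \(QAQ-A=PAP-AP-PA\) has trace norm at most \(3rL\). By Lemma \ref{lem:background}, its image under \(T\) is bounded by \(CrL\ell/\sqrt N\). So \eqref{eq:inv1} bounds its contribution by \(CL^{5}(D+2^{-N})\).
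\end{proof}

Next we need finer information on the noise. Let \(Z=\{z:x^{2}\leq2N(1-1/\lceil L^{20}\rceil)\}\). By \eqref{eq:christoffel} and \eqref{eq:pq},
\begin{align}\label{eq:inner}
 1/p\lesssim L^{11}\sqrt N\quad\text{on }Z.
\end{align}
Let \(H=\frac1n\sum_{i}H_{i}\) be the part of \(G\) that comes from \(Z\), where \(H_{i}=\one_{Z}(z_{i})v_{z_{i}}v_{z_{i}}^{*}/p(z_{i})-T^{*}\one_{Z}\).

\begin{lemma}\label{lem:noise}
Let \(\Pi\) be a deterministic orthogonal projection with \(\rank\Pi\lesssim NL^{-44}\).
\begin{itemize}
\item[(a)] \(\E\|G-H\|\lesssim s/L^{4}\) and \(\E\|\Pi H\Pi\|\lesssim s/L^{4}\).
\item[(b)] \(\E H^{2}\leq(1+C/L)s^{2}W\) and \(\E\|\Pi(H^{2}-\E H^{2})\Pi\|\lesssim s^{2}/L^{3}\).
\item[(c)] For every \(\theta\) and every deterministic \(a\) with \(|a|\leq1\), we have \(\E\sup_{x}|(Ha)(\theta,x)|^{2}\lesssim L^{12}s^{2}/\sqrt N\).
\end{itemize}
\end{lemma}
\begin{proof}
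(a) We use \eqref{eq:bernstein} with \(B\lesssim LN\). For \(G-H\) we have \(V\lesssim LN\|T^{*}\one_{Z^{c}}\|\lesssim NL^{-9}\) by Lemma \ref{lem:hermite}(a). For \(\Pi H\Pi\), the bounds \eqref{eq:adjoint} and \eqref{eq:inner} and Lemma \ref{lem:hermite}(c) give
\begin{align*}
 V\leq\|T^{*}(\one_{Z}T\Pi/p)\|\lesssim L^{11}\sqrt N\,\ell^{3/2}\sqrt{\rank\Pi}\lesssim NL^{-10}.
\end{align*}

(b) The first claim follows from \(\E H_{i}^{2}\leq NT^{*}(w/p)\) and \eqref{eq:pq}. For the second we write
\begin{align*}
 H^{2}-\E H^{2}=\frac{1}{n^{2}}\sum_{i}(H_{i}^{2}-\E H_{i}^{2})+\frac{1}{n^{2}}\sum_{i\neq j}H_{i}H_{j}.
\end{align*}
By \eqref{eq:bernstein} with \(B\lesssim L^{2}N^{2}\) and \(V\lesssim L^{3}N^{3}\), the first term has expected norm \(O(L^{2}s^{3})\).

For the second term we use the usual decoupling argument \cite[Section 6.1]{Vershynin}. It equals the average of \(4H_{S}H_{S^{c}}\) over all subsets \(S\) of the indices, where \(H_{S}=\frac1n\sum_{i\in S}H_{i}\). Fix \(S\) and let \(\Pi'\) project onto \(\ran\Pi+\ran(H_{S^{c}}\Pi)\). Then
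\begin{align*}
 \|\Pi H_{S}H_{S^{c}}\Pi\|\leq\|\Pi'H_{S}\Pi'\|\,\|H_{S^{c}}\|.
\end{align*}
The projection \(\Pi'\) is independent of \(H_{S}\) and has rank at most \(2\rank\Pi\). Given \(H_{S^{c}}\), the proof of (a) therefore bounds the expectation of the first factor by \(Cs/L^{4}\). The second factor has expectation \(O(Ls)\).

(c) Nemirovski's inequality \cite{Duembgen} states that independent centered random vectors \(Y_{i}\in\setR^{d}\) satisfy \(\E\|\sum Y_{i}\|_{\infty}^{2}\lesssim\ln(2d)\sum\E\|Y_{i}\|_{\infty}^{2}\). As in Lemma \ref{lem:background}, we may restrict \(x\) to \(N^{O(1)}\) points at the cost of an error \(N^{-2}\|H\|\). By Lemma \ref{lem:hermite}(b) and \eqref{eq:inner},
\begin{align*}
 \E\sup_{x}|(Ha)(\theta,x)|^{2}\lesssim\frac\ell n\int_{Z}k(\theta'-\theta)\frac{|a(z')|^{2}}{p(z')}\dd z'+\frac{L^{2}s^{2}}{N^{4}}\lesssim\frac{\ell^{4}L^{11}\sqrt N}{n}.
\end{align*}
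Since \(\ell^{4}\leq L\), this is the claim.
\end{proof}

We can now prove an upper bound with the same leading term as in Lemma \ref{lem:lower}.

\begin{lemma}\label{lem:upper}
With \(F=\varphi^{*}\hat\rho\varphi\) we have \(\displaystyle\E\Lambda(\hat\rho)\leq\frac{s}{L^{2}}\Big(2\gamma-\omega\,\E F+\frac CL\Big)\).
\end{lemma}
\begin{proof}
Let \(b=\omega W^{-1}\varphi\), so that \(|b|\leq1\) and \(b^{*}Wb\leq\omega\). Let \(\Pi\) project onto the span of \(b\), the \(g_{i}\), and the eigenvectors of \(M\) with eigenvalue above \(1/L\). Then
\begin{align*}
 \rank\Pi\leq1+r+L\tr M\lesssim NL^{-44}.
\end{align*}
We put
\begin{align*}
 \Pi^{\perp}=I-\Pi,\qquad X=\hat\rho^{1/2},\qquad\mu=\|\Pi^{\perp}X\|_{F}^{2},\qquad Y=P+b\varphi^{*},\qquad J=\Pi-Y .
\end{align*}
The matrices \(Y\) and \(J\) have norm at most \(2\), and their ranges lie in \(\ran\Pi\).

From \(\ln(1+u)\leq u\) we get \(\Lambda(\hat\rho)\leq\langle X,GX\rangle\). We replace \(G\) by \(H\), split \(X=\Pi X+\Pi^{\perp}X\), and write \(\Pi=J+Y\) in the mixed term. Since \(\langle\Pi^{\perp}X,HYX\rangle=\tr(HY\hat\rho)-\langle X,\Pi H\Pi YX\rangle\), this yields
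\begin{align}\label{eq:split}
 \Lambda(\hat\rho)\leq\|G-H\|+5\|\Pi H\Pi\|+\mu\|H\|+2\re\tr(HY\hat\rho)+2\re\langle\Pi^{\perp}X,HJX\rangle .
\end{align}
We show that the first four terms have expectation \(O(s/L^{3})\). For the first two this is Lemma \ref{lem:noise}(a).

\emph{The third term.} By the choice of \(\Pi\) we have \((1-1/L)\Pi^{\perp}\leq I-M\) and \(Q\Pi^{\perp}Q=\Pi^{\perp}\). Hence \((1-1/L)\mu\leq\tr(Q(I-M)Q\hat\rho)\). For the true state, \eqref{eq:state} and Lemmas \ref{lem:matrices} and \ref{lem:background} give
\begin{align*}
 \tr(Q(I-M)Q\rho)\leq|(I-M)^{1/2}Q\varphi|^{2}+\frac{\tr\Sigma}{L^{4}N}\leq\frac{\gamma+C/L}{L^{4}}.
\end{align*}
By Lemma \ref{lem:apriori} it follows that \(\mu\leq L^{-4}(\gamma+C/L)+\min\{1,CL^{45}D\}\), and so
\begin{align}\label{eq:mass}
 \E\mu\leq L^{-4}(\gamma+C/L),\qquad\E\mu^{2}\lesssim L^{-8}.
\end{align}
With \eqref{eq:G} and the Cauchy--Schwarz inequality we get \(\E(\mu\|H\|)\lesssim s/L^{3}\).

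\emph{The fourth term.} Since \(\E\tr(HY\rho)=0\), we may replace \(\hat\rho\) by \(\Delta\). Now \(\tr(HY\Delta)\) is a sum of \(r+1\) terms \(\tr(\Delta(Ha)\tilde a^{*})\), where \((a,\tilde a)\) is \((b,\varphi)\) or \((g_{i},g_{i})\). In all cases \(\sup_{x}|\tilde a(\theta,x)|^{2}\lesssim\ell/(\sqrt N|\sin\theta|)\). By \eqref{eq:inv1} and Lemma \ref{lem:noise}(c), up to a negligible error,
\begin{align*}
 \E|\tr(\Delta(Ha)\tilde a^{*})|\lesssim L^{6}s\sqrt\ell\int\frac{(\E\,d_{\Delta}(\theta)^{2})^{1/2}}{|\sin\theta|^{1/2}}\dd\theta\lesssim L^{7}s\,(\E D)^{1/3}\lesssim s/L^{11}.
\end{align*}
In the second step we used H\"older's inequality with exponents \(3\) and \(3/2\), together with \(d_{\Delta}\leq2\). The sum of the \(r+1\) terms is therefore \(O(s/L^{8})\).

\emph{The last term.} It is at most \(\mu/t+t\|HJX\|_{F}^{2}\). By \eqref{eq:mass} and Lemma \ref{lem:noise}(b), its expectation is at most
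\begin{align}\label{eq:main}
 \frac{s}{L^{2}}\Big(\gamma+\Big(1+\frac CL\Big)\E\|W^{1/2}JX\|_{F}^{2}+\frac CL\Big).
\end{align}
We have \(J=(Q-b\varphi^{*})-\Pi^{\perp}\) and \(W\leq LI\), so
\begin{align*}
 \|W^{1/2}JX\|_{F}^{2}\leq(1+1/L)\|W^{1/2}(Q-b\varphi^{*})X\|_{F}^{2}+(1+L)L\mu .
\end{align*}
The last summand has expectation \(O(L^{-2})\). Because \(Wb=\omega\varphi\),
\begin{align*}
 \|W^{1/2}(Q-b\varphi^{*})X\|_{F}^{2}&=\tr(QWQ\hat\rho)-2\omega\re(\varphi^{*}\hat\rho Q\varphi)+(b^{*}Wb)F\\
 &\leq\tr(QWQ\hat\rho)-\omega F+2|P\varphi| .
\end{align*}
Finally, \(\tr(QWQ\rho)\leq|W^{1/2}Q\varphi|^{2}+2L^{-3}\leq\gamma+C/L\). By Lemma \ref{lem:apriori} the same bound holds for \(\E\tr(QWQ\hat\rho)\). Hence
\begin{align*}
 \E\|W^{1/2}JX\|_{F}^{2}\leq\gamma-\omega\,\E F+C/L .
\end{align*}
Inserting this into \eqref{eq:main} and \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Proof of the main theorem and consequences}

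\begin{proof}[Proof of Theorem \ref{the:main}]
We take the state \eqref{eq:state}. The tolerance \(N^{-1/2}\) in \eqref{eq:ml} is at most \(s/L^{3}\). So Lemmas \ref{lem:lower} and \ref{lem:upper} give
\begin{align*}
 2\gamma-C/L\leq2\gamma-\omega\,\E\,\varphi^{*}\rml\,\varphi+C/L .
\end{align*}
Since \(\omega\geq c/\ell\), this is the claim for maximum likelihood.

By \eqref{eq:pq} and Lemma \ref{lem:squeezed}(a) we have \(S(\rho)\lesssim\ell^{2}/\sqrt N\). Theorem \ref{the:ls} then gives \(\E\|\rls-\rho\|_{F}^{2}\lesssim\ell^{3/2}s\leq L^{-2}\), and hence \(\E\,\varphi^{*}\rls\,\varphi\geq1-C/L\).

The limits follow from \(\frac12\|\sigma-\rho\|_{1}\geq\varphi^{*}(\rho-\sigma)\varphi\) and \(\frac12\|\sigma-\varphi\varphi^{*}\|_{1}\leq\sqrt{1-\varphi^{*}\sigma\varphi}\), which hold for all \(\sigma\in\calD_{1}\).
\end{proof}

The two methods also differ when each is judged by its own worst case.

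\begin{corollary}\label{cor:worst}
Let \(N\to\infty\) and \(N^{3/2}\ell^{3}\leq n\leq N^{2}/\ell^{28}\). Then
\begin{align*}
 \sup_{\rho\in\calD_{1}}\E\|\rls-\rho\|_{F}\to0\qquad\text{and}\qquad\liminf\ \sup_{\rho\in\calD_{1}}\E\|\rml-\rho\|_{F}\geq1 .
\end{align*}
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{the:ls}. The second follows from Theorem \ref{the:main} with \(L=\ell^{4}\), since \(\|\Delta\|_{F}\geq|\varphi^{*}\Delta\varphi|\).
\end{proof}

We finally return to the maximum likelihood iteration. Let \(R(\sigma)=\frac1n\sum_{i}v_{z_{i}}v_{z_{i}}^{*}/(T\sigma)(z_{i})\). The test of \cite{Oberender} accepts a fixed point \(\sigma\) if \(I-R(\sigma)\) is positive semi-definite, and the stopping rule of \cite{Glancy} is based on the same matrix. In our example, the results that pass this test are, on average, far from the true state.

\begin{corollary}\label{cor:test}
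In the situation of Theorem \ref{the:main}, let \(\hat\sigma\in\calD_{1}\) be the output of any algorithm. Let \(A\) be the event that \(R(\hat\sigma)\) is defined and \(I-R(\hat\sigma)\geq-N^{-1/2}I\). Then \(\E(\one_{A}\,\varphi^{*}\hat\sigma\varphi)\leq C\ell/L\).
\end{corollary}
\begin{proof}
On \(A\), concavity gives \(\calL(\sigma)-\calL(\hat\sigma)\leq\tr(R(\hat\sigma)\sigma)-1\leq N^{-1/2}\) for all \(\sigma\in\calD_{1}\). So the estimator that equals \(\hat\sigma\) on \(A\) and an exact maximizer elsewhere satisfies \eqref{eq:ml}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For ideal homodyne tomography with a growing cutoff, we showed that the choice of the data fidelity term can decide whether the reconstruction works at all. On a nearly pure squeezed state, least squares over the density matrices succeeds with about \(N\) samples, whereas maximum likelihood over the same set still fails with almost \(N^{2}\) samples. In the worst case sense of Corollary \ref{cor:worst}, this establishes a strong form of the hypothesis in \cite{Oberender}: the constraint suffices, and adding the likelihood can do harm.

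Our proof uses the particular admixture in \eqref{eq:state}, and it does not cover the exactly pure squeezed vacuum, lossy detectors or coarse bins. We also do not know whether about \(N^{2}\) samples make maximum likelihood consistent in the Frobenius norm for all states. Since the failure comes from fitting noise, it would be useful to know whether stopping the iteration early or bounding the rank removes it.

\end{document}
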